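\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bf On the true confidence level of the \`a la Tukey interval for the regression slope}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The \`a la Tukey confidence interval for the slope of a straight line is obtained by inverting Wilcoxon's signed rank test on the pairwise sample slopes, as if these were independent. Its true level has been proved to fall short of the nominal $95\%$ for four data points, and for five equidistant points with uniform errors. We determine the true level asymptotically, including the leading constant, uniformly over all designs and all continuous error distributions. In particular, for all sample sizes $n$ beyond an absolute threshold, the true level of the $95\%$ interval lies between $2.2/\sqrt n$ and $6.4/\sqrt n$. In the same generality, the level never exceeds $38/\sqrt n$, and it is below $95\%$ for $n=5$ and for every $n\ge400$. For equidistant designs we settle $n=6$ as well. No proof requires a computer.
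\end{abstract}

\section{Introduction}

In the regression method of \citet{theil1950} and \citet{sen1968}, inference about the slope of a straight line rests on the slopes of the lines through all pairs of data points. Two order statistics of these slopes form a distribution-free confidence interval (CI). The R package mblm \citep{mblm} uses another construction: it passes the slopes to Tukey's procedure for the center of a symmetric distribution, which assumes independent observations.

\citet{toth2015} named the result the \emph{\`a la Tukey CI} and showed that it cannot be trusted. At the nominal level $95\%$, they found the true level $91.67\%$ for $n=4$ data points. For $n=5$, an equidistant design and uniform errors, they obtained the upper bound $92.99\%$ by a computer evaluation of the volumes of $1536$ polytopes. Their simulations show the level falling to about $25\%$ at $n=200$, and they asked whether their proof extends to $n\ge6$. We know of no later theorem on this question.

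We prove that the true level is of exact order $n^{-1/2}$ and identify the leading constant. Nothing is assumed about the design, and the error distribution need only be continuous; both may change with $n$. We also give explicit bounds for finite $n$, remove both additional assumptions for $n=5$, and treat six equidistant points.

The true level is the probability that a $U$-statistic of order four falls into a window whose width is of order $n^{-1/2}$ standard deviations. Berry--Esseen bounds, such as those of \citet{chen2007} for nonlinear statistics and of \citet{sarathy2022} for the Theil--Sen sign statistic, have an error at least as large in order as this probability. \citet{schein2026} bounds such probabilities from both sides, up to constants, for a fixed symmetric kernel and a sufficiently wide window. Edgeworth expansions \citep{callaert1980,bickel1986} are finer, and we borrow their way of estimating the characteristic function, but they assume a non-degenerate and non-lattice linear part. Our kernel depends on the indices, the design and $n$. The main work is to show that its linear part is \emph{always} non-degenerate and non-lattice, with universal constants.

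Sections~\ref{sec_model} and \ref{sec_interval} describe the model and the interval. Section~\ref{sec_large} contains the main result, Section~\ref{sec_400} the explicit bounds, and Section~\ref{sec_small} the results for five and six points. Section~\ref{sec_concl} says what remains open. All proofs are in the Appendix.

%___________________
\section{The model}\label{sec_model}

Let $n\ge4$ and let $x=(x_1,\ldots,x_n)$, with $x_1<\cdots<x_n$, be a fixed design. The observations are
\[
 Y_i=\beta_0+\beta_1x_i+\varepsilon_i,\qquad i=1,\ldots,n,
\]
where the errors are iid with a continuous distribution function $F$. We assume no symmetry, density or moments. The two conditions of \citet{toth2015} below are in force only where they are named.

\begin{condition}\label{c_equi}
The design is equidistant: $x_i=i$.
\end{condition}
\begin{condition}\label{c_unif}
The errors are uniform on $(-1,1)$.
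\end{condition}

%___________________
\section{The \`a la Tukey confidence interval}\label{sec_interval}

Each of the $N=\binom n2$ pairs $e=\{i,j\}$ gives a sample slope $S_e=(Y_i-Y_j)/(x_i-x_j)$. We work with the centered slopes
\[
 X_e=S_e-\beta_1=\frac{\varepsilon_i-\varepsilon_j}{x_i-x_j}.
\]
Order the pairs in any way, and let $w_1\le\cdots\le w_M$ be the $M=N(N+1)/2$ Walsh averages $(S_e+S_f)/2$, $e\le f$. Let $T_0$ have the null distribution of the signed rank statistic for $N$ observations, and let $c_N$ be the largest integer with $P(T_0\le c_N)\le\alpha/2$. The \`a la Tukey CI of nominal level $1-\alpha$ is $(w_{c_N+1},w_{M-c_N})$. Its true level is denoted by $\gamma_n=\gamma_n(x,F)$.

Almost surely, the numbers $|X_e|$ are positive and distinct. If $T$ is the number of Walsh averages below $\beta_1$, the CI covers $\beta_1$ exactly when $c_N<T<M-c_N$. Hence
\begin{equation}\label{window}
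 \gamma_n=P(|V|\le h),\qquad V=\frac1{nN}\sum_{e\le f}s_{ef},\qquad h=\frac{M-2c_N-2}{nN},
\end{equation}
where $s_{ef}=\sgn(X_e+X_f)$.

The variable $W_0=M-2T_0$ is distributed as $\sum_{r=1}^N\pm r$ with independent fair signs. Its variance $\sigma_0^2=N(N+1)(2N+1)/6$ satisfies
\begin{equation}\label{null}
 \frac{N^3}3\le\sigma_0^2\le\frac{(nN)^2}6,\qquad\text{and}\qquad
 P(W_0>nNh)\le\frac\alpha2<P(W_0\ge nNh).
\end{equation}
By the central limit theorem, $h\to z/\sqrt6$, where $z=\Phi^{-1}(1-\alpha/2)$. So the window in (\ref{window}) stays bounded, whereas $V$ will turn out to fluctuate on the scale $\sqrt n$.

%___________________
\section{The case of many data points}\label{sec_large}

The leading constant depends on the design and on $F$ through one number. Put
\[
 H(s)=\frac1N\sum_eP(|X_e|\le s),\qquad \psi(s)=\sgn(s)H(|s|).
\]
Let $\kappa_{ii}=0$ and $\kappa_{ij}(y)=E\,\psi\big((y-\varepsilon_j)/(x_i-x_j)\big)$ for $i\ne j$, and define
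\[
 g_i(y)=\frac1n\sum_{j=1}^n\kappa_{ij}(y),\qquad
 v_n=v_n(x,F)=\frac1n\sum_{i=1}^nE\,g_i(\varepsilon_i)^2.
\]

\begin{theorem}\label{t_main}
For every fixed $\alpha\in(0,1)$,
\[
 \lim_{n\to\infty}\ \sup_{x,F}\left|\sqrt n\,\gamma_n(x,F)-\frac{z}{\sqrt{3\pi v_n(x,F)}}\right|=0,
\]
where the supremum is over all designs and all continuous distribution functions.
\end{theorem}

No choice of the design or of the errors can move $v_n$ very far.

\begin{theorem}\label{t_v}
a) There is an absolute constant $C$ such that $1/100-C/n\le v_n<1/12$ for all $n$, $x$ and $F$.
b) Under Conditions~\ref{c_equi} and \ref{c_unif}, $v_n$ converges to a limit which is at least $1/36$.
\end{theorem}

Together, the two theorems give
\[
 \frac{2z}{\sqrt\pi}\le\liminf_{n\to\infty}\,\inf_{x,F}\sqrt n\,\gamma_n
 \le\limsup_{n\to\infty}\,\sup_{x,F}\sqrt n\,\gamma_n\le\frac{10z}{\sqrt{3\pi}}.
\]
For $\alpha=5\%$ the outer terms are $2.21\ldots$ and $6.38\ldots$ Therefore, there is an absolute $n_0$ such that
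\begin{equation}\label{twosided}
 \frac{2.2}{\sqrt n}<\gamma_n(x,F)<\frac{6.4}{\sqrt n}\qquad\text{for all $n\ge n_0$, all $x$ and all $F$.}
\end{equation}
Under Conditions~\ref{c_equi} and \ref{c_unif}, $\sqrt n\,\gamma_n$ has a limit smaller than $3.84$. For comparison, \citet{toth2015} simulated the level $0.265$ in this setting at $n=200$, and $0.265\sqrt{200}\approx3.75$.

%___________________
\section{The case of $n\ge400$ data points}\label{sec_400}

Theorem~\ref{t_main} says nothing about a given sample size. The next theorem does.

\begin{theorem}\label{t_explicit}
Let $\alpha=5\%$, and let the design and the continuous error distribution be arbitrary.
a) If $n\ge400$, then $\gamma_n<95\%$.
b) For every $n\ge4$, $\gamma_n\le38/\sqrt n$.
\end{theorem}

%___________________
\section{The cases of $n=5$ and $n=6$ data points}\label{sec_small}

For small samples we condition on the set of values of the errors and count those assignments of the values to the design points for which the CI misses $\beta_1$. This avoids integration over polytopes and works for any error distribution.

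\begin{theorem}\label{t_five}
Let $\alpha=5\%$ and $n=5$.
a) For every design and every continuous $F$, $\gamma_5<95\%$.
b) Under Condition~\ref{c_equi}, $\gamma_5\le14/15$.
c) Under Conditions~\ref{c_equi} and \ref{c_unif}, $\gamma_5\le997/1080<92.32\%$.
\end{theorem}

Part c) sharpens the earlier bound $92.99\%$ under the same assumptions.

\begin{theorem}\label{t_six}
Let $\alpha=5\%$ and $n=6$. Under Condition~\ref{c_equi}, $\gamma_6<95\%$ for every continuous $F$.
\end{theorem}

%___________________
\section{Conclusions}\label{sec_concl}

At every nominal level, the true level of the \`a la Tukey CI tends to zero at the exact rate $n^{-1/2}$. The design and the error distribution affect the leading constant by a factor of less than three. This accounts for both features of the simulations of \citet{toth2015}: the steady loss of confidence, and its weak dependence on the setting.

Two questions remain open. We have not proved $\gamma_n<95\%$ for $7\le n\le399$, nor for $n=6$ with a general design. Nor do we claim that the constants in (\ref{twosided}) are optimal; by Theorem~\ref{t_main}, finding the optimal ones amounts to finding the extreme values of $v_n$.

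%___________________
\section*{Appendix}

We write $\|\cdot\|$ for the $L^2$ norm. Constants in $O(\cdot)$ never depend on $x$ or $F$. Let $Q$ be the quantile function of $F$, and write $\varepsilon_i=Q(U_i)$ with $U_i$ iid uniform on $(0,1)$. The function $\psi$ is odd, nondecreasing and bounded by one, and $\kappa_{ji}=-\kappa_{ij}$. Since $H$ is continuous,
\begin{equation}\label{unif}
 H(|X_e|)\text{ is uniform on $(0,1)$ when $e$ is chosen uniformly at random.}
\end{equation}

Call a term $s_{ef}$ \emph{diagonal}, \emph{overlapping} or \emph{disjoint} if $|e\cup f|$ is $2$, $3$ or $4$, respectively. Each $X_f$ is symmetric about zero, so a disjoint term satisfies
\begin{equation}\label{cond}
 E(s_{ef}\mid\varepsilon_i,\ i\in e)=\sgn(X_e)H_f(|X_e|),\qquad H_f(s)=P(|X_f|\le s).
\end{equation}
In particular, disjoint terms have mean zero, as do diagonal ones.

Let $V=\sum_AV_A$ be the orthogonal decomposition of \citet{hoeffding1948}: $V_A$ depends only on the $\varepsilon_i$ with $i\in A$, and integrating out any one of these gives zero. Here $V_A=0$ for $|A|>4$. Write
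\[
 V=\mu+\Lambda+R,\qquad \mu=EV,\quad\Lambda=\sum_iG_i(\varepsilon_i),\quad R=\sum_{|A|\ge2}V_A,
\]
where $G_i(\varepsilon_i)=V_{\{i\}}$, and put $\sigma=\|\Lambda\|$. Three lemmas precede the proofs of the theorems.

\begin{lemma}\label{l_basic}
a) Changing one error changes $V$ by at most $2$. Moreover, $\|G_i\|\le1$ and $|G_i|\le1+2/n$.

b) $|V_A|=O(n^{1-|A|})$ for $A\neq\emptyset$, and $\sum_{|A|\ge2}|A|\,\|V_A\|^2\le3/2$. Hence $\|R\|^2\le3/4$.

c) $|\mu|\le4/9$.

d) $|G_i-g_i|=O(1/n)$. Hence $\sigma=\sqrt{nv_n}+O(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $m_k$ be the number of terms for which $e\cup f$ contains a given $k$-element set. Then
\[
 m_1\le(n-1)N,\quad m_2=3\tbinom{n-1}2+1\le3N,\quad m_3=3(n-2),\quad m_4=3.
\]

a) One error changes $V$ by at most $2m_1/(nN)\le2$. So $G_i$ ranges over an interval of length at most $2$, and its variance is at most $1$. At most $3\binom{n-1}2\le3N$ terms involving $i$ have nonzero mean, whence $|G_i|\le(m_1+3N)/(nN)\le1+2/n$.

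b) The component $(s_{ef})_A$ is bounded by $16$ and vanishes unless $A\subset e\cup f$. This gives the first claim. By the Cauchy--Schwarz inequality,
\[
 \|V_A\|^2\le\frac{m_{|A|}}{(nN)^2}\sum_{e\le f}\|(s_{ef})_A\|^2.
\]
Since $km_k\le6N$ for $k=2,3,4$ and $\sum_A\|(s_{ef})_A\|^2=1$, the sum in the lemma is at most $6NM/(nN)^2=3(N+1)/n^2\le3/2$.

c) Consider the sum of the three overlapping terms on a triple of indices. The six orderings of the three errors are equally likely. The two monotone orderings give $3$ and $-3$. Two orderings have exactly two positive slopes and give a value in $[-1,3]$. The other two give a value in $[-3,1]$. Thus $|\mu|\le\frac43\binom n3/(nN)\le4/9$.

d) By (\ref{cond}), the disjoint terms contribute to $nNG_i(y)$ the sum of $E(\sgn(X_e)H_f(|X_e|)\mid\varepsilon_i=y)$ over $e\ni i$ and $f$ disjoint from $e$. The same sum over $e\ni i$ and all $f$ equals $nNg_i(y)$. So the two quantities differ by $O(n^2)$ bounded terms.
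\end{proof}

\begin{lemma}\label{l_sigma}
For $n\ge5$, $\sigma\ge\sqrt n/10-2.4/\sqrt n$.
\end{lemma}

\begin{proof}
Put $Z_A=\sum_{i\in A}(i-\frac{n+1}2)(U_i-\frac12)$ and $Z=Z_{\{1,\ldots,n\}}$. Then $\|Z\|^2=(n^3-n)/144$ and
\begin{equation}\label{test}
 E(VZ)=E(\Lambda Z)\le\sigma\|Z\|.
\end{equation}

We first show that every bounded nondecreasing function $\chi$ satisfies
\begin{equation}\label{assoc}
 E\big[|U_1-U_2|\,\chi(|\varepsilon_1-\varepsilon_2|)\big]\ge\tfrac13E\chi(|\varepsilon_1-\varepsilon_2|).
\end{equation}
Given $|U_1-U_2|=d$, the interval between $U_1$ and $U_2$ is distributed as $[(1-d)\xi,(1-d)\xi+d]$ with $\xi$ uniform on $(0,1)$. For fixed $\xi$ these intervals increase with $d$ under inclusion. So the conditional mean of $\chi(|\varepsilon_1-\varepsilon_2|)$ is nondecreasing in $d$. Now (\ref{assoc}) follows from Chebyshev's association inequality and $E|U_1-U_2|=1/3$.

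For $e=\{i,j\}$ put $\ell_e=|i-j|$. If $f$ is disjoint from $e$, then (\ref{cond}), symmetrization in $U_i,U_j$ and (\ref{assoc}) give
\[
 E(s_{ef}Z_e)=\frac{\ell_e}2E\big[|U_i-U_j|\,H_f(|X_e|)\big]\ge\frac{\ell_e}6P(|X_f|<|X_e|).
\]
Adding the same inequality with $e$ and $f$ exchanged, we get $E(s_{ef}Z)\ge\min(\ell_e,\ell_f)/6$. Over all ordered pairs $(e,f)$,
\[
 \sum_{e,f}\min(\ell_e,\ell_f)=\sum_{k=2}^n\binom k2^2=\frac{(n^3-n)(3n^2-2)}{60}.
\]
Those with $e\cap f\ne\emptyset$ contribute at most $(2n-3)\sum_e\ell_e=(2n-3)(n^3-n)/6$. Hence the disjoint terms contribute at least $(n^3-n)(3n^2-20n+28)/720$ to $nN\,E(VZ)$.

A diagonal term contributes $\ell_e/6>0$. An overlapping term contributes at least $-\|Z_{e\cup f}\|$. There are $N(n-2)$ of these, and the average of $\|Z_{e\cup f}\|^2$ over them is $3\|Z\|^2/n$. By (\ref{test}) and $\sqrt{n^3-n}\ge(n-1)\sqrt n$,
\[
 \sigma\ge\frac{\sqrt{n^3-n}\,(3n^2-20n+28)}{60\,nN}-\sqrt{\frac3n}
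 \ge\frac{\sqrt n}{10}-\frac{2/3+\sqrt3}{\sqrt n}.\qedhere
\]
\end{proof}

Let $\varphi_i(t)=E\exp(\ii tG_i(\varepsilon_i))$. The next lemma is the uniform non-lattice property. Since $g_i$ need not be monotone and $g_i\circ Q$ may jump, we look for a block of indices on which its increments are all small, yet have a large sum.

\begin{lemma}\label{l_lattice}
For every integer $K\ge1$ there are $\lambda>0$ and $n_1$, depending only on $K$, such that
\[
 \sum_{i=1}^n\big(1-|\varphi_i(t)|^2\big)\ge\lambda nt^2\qquad(|t|\le K,\ n\ge n_1).
\]
\end{lemma}

\begin{proof}
For $0<u<u'=u+\delta<1$ put $\Delta_i=g_i(Q(u'))-g_i(Q(u))$, so that $|\Delta_i|\le2$. We need three properties of these increments.

First, each $\kappa_{ij}$ is monotone with values in $[-1,1]$. So $g_i\circ Q$ has total variation at most $2$, and
\begin{equation}\label{p1}
 \int_0^{1-\delta}|\Delta_i|\,du\le2\delta.
\end{equation}

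Second, fix $j$ and a real $a$. The sequence $i\mapsto\psi(a/(x_i-x_j))$, with value $0$ at $i=j$, is monotone and of constant sign on each side of $j$. Its total variation is thus at most $4$. Averaging gives $\sum_i|g_{i+1}(y)-g_i(y)|\le4$ for every $y$, and so
\begin{equation}\label{p2}
 \sum_{i=1}^{n-1}|\Delta_{i+1}-\Delta_i|\le8.
\end{equation}

Third, we claim that
\begin{equation}\label{p3}
 \Big|\sum_{i\le k}\Delta_i\Big|\ge\frac{\delta^3k^2}{8n}\qquad(k\le n/2).
\end{equation}
By antisymmetry, $\sum_{i\le k}g_i=-n^{-1}\sum_{i\le k<j}\kappa_{ji}$. Let $e=\{i,j\}$ with $i\le k<j$, and $d=x_j-x_i$. Since $\psi$ is nondecreasing,
\begin{align*}
 \kappa_{ji}(Q(u'))-\kappa_{ji}(Q(u))
 &\ge\int_u^{u'}\Big[H\Big(\frac{Q(u')-Q(s)}d\Big)+H\Big(\frac{Q(s)-Q(u)}d\Big)\Big]ds\\
 &\ge\frac1\delta\int_u^{u'}\!\!\int_u^{u'}H\Big(\frac{|Q(s)-Q(s')|}d\Big)ds'\,ds\\
 &=\frac1\delta E\big[H(|X_e|)\,\ind\{U_i,U_j\in[u,u']\}\big].
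\end{align*}
For a uniformly random pair $e$, the event $\{i\le k<j,\ U_i,U_j\in[u,u']\}$ has probability $p=k(n-k)\delta^2/N\ge k\delta^2/n$. By (\ref{unif}), the integral of $H(|X_e|)$ over this event is at least $p^2/2$. The left side of (\ref{p3}) is therefore at least $Np^2/(2n\delta)\ge\delta^3k^2/(8n)$, as claimed.

Now put $J=64K$, $\delta_0=1/(32K)$, $\eta_0=1/2$ and $\eta_r=\delta_0^3\eta_{r-1}^2/64$ for $r=1,\ldots,J$. Let $k_r=\lfloor\eta_rn\rfloor$, and consider the disjoint blocks $I_r=\{k_r+1,\ldots,k_{r-1}\}$. Take $n$ so large that $k_r\ge\eta_rn/\sqrt2$ for all $r$, and fix $\delta\in[\delta_0,2\delta_0]$. By (\ref{p3}), for every $u$ and every block,
\begin{equation}\label{block}
 \Big|\sum_{i\in I_r}\Delta_i\Big|\ge\frac{\delta_0^3\eta_{r-1}^2n}{16}-2\eta_rn=2\eta_rn\ge2\eta_Jn.
\end{equation}

Call $I_r$ \emph{bad for $u$} if the variation of $\Delta_i$ over $I_r$ exceeds $1/(2K)$, or if $|\Delta_{k_{r-1}}|>1/(2K)$. By (\ref{p2}), for each $u$ at most $16K=J/4$ blocks are bad for the first reason. By (\ref{p1}), each block is bad for the second reason on a set of $u$ of measure at most $4K\delta\le1/4$. The integral over $u$ of the number of bad blocks is thus at most $J/2$. So the set of $u\in(0,1-\delta)$ for which some block is not bad has measure at least $1-\delta-1/2\ge1/4$.

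Take such a $u$ and such a block $I_r$. Then $|\Delta_i|\le1/K$ on $I_r$. Put $\Delta_i'=G_i(Q(u'))-G_i(Q(u))=\Delta_i+O(1/n)$. For $n$ large in terms of $K$, we have $|t\Delta_i'|\le2$ on $I_r$, and $|\sum_{I_r}\Delta_i'|\ge\eta_Jn$ by (\ref{block}). Since $1-\cos s\ge s^2/3$ for $|s|\le2$, the Cauchy--Schwarz inequality gives
\[
 \sum_{i=1}^n(1-\cos t\Delta_i')\ge\frac{t^2}3\sum_{i\in I_r}\Delta_i'^{\,2}\ge\frac{\eta_J^2nt^2}3.
\]
Finally, $1-|\varphi_i(t)|^2=E[1-\cos t(G_i(Q(U_1))-G_i(Q(U_2)))]$. Integrating over the above $u$ and over $\delta\in[\delta_0,2\delta_0]$ proves the lemma with $\lambda=\delta_0\eta_J^2/12$.
\end{proof}

%___________
\medskip
\noindent{\bf Proof of Theorem~\ref{t_main}}\nopagebreak

It suffices to prove convergence along an arbitrary sequence of designs and distributions. By Lemmas~\ref{l_basic} and \ref{l_sigma}, $\sqrt n/11\le\sigma\le\sqrt n$ for large $n$. Fix an integer $K\ge1$; constants may now depend on $K$. We show that
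\begin{equation}\label{fourier}
 \int_{-K}^K\big|Ee^{\ii tV}-e^{-\sigma^2t^2/2}\big|\,dt=o(n^{-1/2}).
\end{equation}

The summands of $\Lambda$ are independent and bounded, so $\Lambda/\sigma$ is asymptotically standard normal. Lemma~\ref{l_lattice} gives $|Ee^{\ii t\Lambda}|\le e^{-\lambda nt^2/2}$ for $|t|\le K$. After the substitution $s=\sigma t$, dominated convergence yields (\ref{fourier}) with $\Lambda$ in place of $V$.

By Lemma~\ref{l_basic}, $|Ee^{\ii tV}-Ee^{\ii t\Lambda}|\le|t|E|\mu+R|\le2|t|$. The integral of this over $|t|\le n^{-1/3}$ is $O(n^{-2/3})$. On the remaining range $n^{-1/3}\le|t|\le K$ we have $|Ee^{\ii t\Lambda}|\le\exp(-\lambda n^{1/3}/2)$, so it is enough to prove there that
\begin{equation}\label{tail}
 |Ee^{\ii tV}|=O(n^{-1}\log^2n).
\end{equation}

We use the conditioning device of \citet{callaert1980} and \citet{bickel1986}. Since $1-|\varphi_i(t)|^2\le t^2\|G_i\|^2\le t^2$, Lemma~\ref{l_lattice} shows that at least $\lambda n/2$ indices satisfy $1-|\varphi_i(t)|^2\ge\lambda t^2/2$, and hence $|\varphi_i(t)|\le e^{-\lambda t^2/4}$. For large $n$ we can choose a set $I$ of $m=\lceil t^{-2}\log^2n\rceil+4$ such indices. Let $R_I$ be the sum of the $V_A$ with $|A|\ge2$ and $A\cap I\ne\emptyset$. Then
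\[
 V=\sum_{i\in I}G_i(\varepsilon_i)+R_I+V',
\]
where $V'$ does not depend on the errors indexed by $I$. At most $mn^{k-1}$ sets of size $k$ meet $I$. By Lemma~\ref{l_basic}b), $\|R_I\|^2=O(m/n)$, and the suprema of the $|V_A|$ occurring in $R_I$ have sum $O(m)$.

Replace $e^{\ii tR_I}$ by $1+\ii tR_I$, at a cost of at most $t^2\|R_I\|^2/2$ in expectation. In the term containing $V_A$, integration over the errors indexed by $I\setminus A$ produces at least $m-4$ factors $\varphi_i(t)$. Therefore
\[
 |Ee^{\ii tV}|=O\big(m\,e^{-\lambda(\log n)^2/4}\big)+O(t^2m/n).
\]
This proves (\ref{tail}), and with it (\ref{fourier}).

Let $\chi$ be a continuous integrable function whose Fourier transform has compact support. By Fourier inversion and (\ref{fourier}), $\sigma E\chi(V)\to(2\pi)^{-1/2}\int\chi$. The indicator of a bounded interval lies between two such functions whose integrals are arbitrarily close, namely Selberg's minorant and majorant (see \citealt{vaaler1985}). Hence
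\[
 \sigma P(|V|\le a)\to\frac{2a}{\sqrt{2\pi}}\qquad\text{for every }a>0.
\]
Since $h\to z/\sqrt6$, monotonicity in $a$ and (\ref{window}) give $\sigma\gamma_n\to z/\sqrt{3\pi}$. Lemma~\ref{l_basic}d) and $\sigma\ge\sqrt n/11$ complete the proof.\qed

%___________
\medskip
\noindent{\bf Proof of Theorem~\ref{t_v}}\nopagebreak

{\it Part a):} The lower bound follows from Lemmas~\ref{l_basic}d) and \ref{l_sigma}. For the upper bound, antisymmetry gives, at every $y$,
\[
 \sum_{i<j}\kappa_{ij}(g_i-g_j)=n\sum_ig_i^2=\sum_{i<j}(g_i-g_j)^2.
\]
So $n\sum_ig_i^2\le\sum_{i<j}\kappa_{ij}^2$ by the Cauchy--Schwarz inequality. For $e=\{i,j\}$, the first-order components of the centered variable $\psi(X_e)$ are $\kappa_{ij}(\varepsilon_i)$ and $-\kappa_{ij}(\varepsilon_j)$. Thus $2E\kappa_{ij}(\varepsilon_1)^2\le E\psi(X_e)^2$. By (\ref{unif}), $\sum_eE\psi(X_e)^2=N/3$, and so $n^2v_n\le N/6<n^2/12$.

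{\it Part b):} Increasing affine changes of the design or of the errors do not affect $v_n$. So let $x_i=i/n$ and $\varepsilon_i=U_i$. Then $H$ converges uniformly to the continuous distribution function $H_\infty$ of $|U_1-U_2|/|U_3-U_4|$. Put $\psi_\infty(s)=\sgn(s)H_\infty(|s|)$ and
\[
 g(a,y)=\int_0^1\!\!\int_0^1\psi_\infty\Big(\frac{y-y'}{a-a'}\Big)da'\,dy'.
\]
This function is continuous. The integrand has variation at most $4$ in $a'$, so $g_i(y)-g(i/n,y)\to0$ uniformly, and $v_n\to\|g\|^2$, the norm being taken on $[0,1]^2$. Since $H_\infty(s)+H_\infty(1/s)=1$ for $s>0$, we have $g(a,y)+g(y,a)=(2a-1)(2y-1)$. The right side has norm $1/3$, whence $\|g\|\ge1/6$.\qed

%___________
\medskip
\noindent{\bf Proof of Theorem~\ref{t_explicit}}\nopagebreak

Let $n\ge400$, so that $N\ge79800$. By \citet{shevtsova2010}, the distribution function of a standardized sum of independent centered variables differs from $\Phi$ by at most $0.56$ times the sum of the standardized third absolute moments. For $W_0$ this sum is at most $N/\sigma_0\le\sqrt{3/N}$. Hence
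\[
 P(W_0\ge2.03\,\sigma_0)\le0.0212+0.0035<0.025,
\]
and (\ref{null}) gives $h<2.03/\sqrt6<0.83$. By Lemmas~\ref{l_basic} and \ref{l_sigma}, $|G_i|\le1.005$ and $\sigma\ge1.88$. Let $B=\{|V|\le h\}$.

{\it Part a):} Suppose that $p=P(B^c)\le0.05$, and put $q=E(\Lambda^2\ind_{B^c})/\sigma^2$. By independence, $\Var\Lambda^2\le2\sigma^4+1.005^2\sigma^2$. Therefore
\[
 q\le p+\sqrt{p(1-p)}\,\sqrt{2+1.005^2/1.88^2}<0.38.
\]
Since $E(\Lambda R)=0$,
\[
 \sigma^2=E(\Lambda V)=E(\Lambda V\ind_B)+q\sigma^2+\mu E(\Lambda\ind_{B^c})+E\big[R\Lambda(\ind_{B^c}-q)\big].
\]
Here $\|\Lambda(\ind_{B^c}-q)\|^2=q(1-q)\sigma^2$. Apply the Cauchy--Schwarz inequality to the three expectations on the right and divide by $(1-q)\sigma$. By Lemma~\ref{l_basic},
\[
 \sigma\le\frac h{\sqrt{1-q}}+\frac{|\mu|\sqrt{pq}}{1-q}+\|R\|\sqrt{\frac q{1-q}}
 <1.06+0.10+0.68=1.84.
\]
This contradicts $\sigma\ge1.88$.

{\it Part b):} The claim is trivial for $n\le38^2$, so let $n>1444$. Then $\sigma\ge0.098\sqrt n$. We follow the concentration inequality technique of Stein's method (see \citealt{chen2007}). Let $\chi(s)$ be $s$ truncated to $[-h-2,h+2]$. Obtain $V^{(i)}$ from $V$ by replacing $\varepsilon_i$ with an independent copy $\varepsilon_i'$, and write
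\[
 V-V^{(i)}=D_i+r_i,\qquad D_i=G_i(\varepsilon_i)-G_i(\varepsilon_i').
\]
Orthogonality and Lemma~\ref{l_basic}b) give $E(D_ir_i)=0$, $\sum ED_i^2=2\sigma^2$ and $\sum Er_i^2\le3$. Further, $\chi(V)-\chi(V^{(i)})=\theta_i(D_i+r_i)$ with $0\le\theta_i\le1$, and by Lemma~\ref{l_basic}a) we may take $\theta_i=1$ on $B$. The negative part of the centered variable $D_ir_i$ has mean $E|D_ir_i|/2$. Hence, by exchangeability of $\varepsilon_i$ and $\varepsilon_i'$,
\begin{align*}
 (h+2)\sigma\ge E[\Lambda\chi(V)]&=\frac12\sum_iE[\theta_iD_i(D_i+r_i)]\\
 &\ge\frac12E\Big[\ind_B\sum_iD_i^2\Big]-\frac14\sum_iE|D_ir_i|.
\end{align*}
The subtracted term is at most $\sqrt6\,\sigma/4<0.613\,\sigma$. Put $\Gamma=\sum_iG_i(\varepsilon_i)^2$, so that $E\Gamma=\sigma^2$ and $\Var\Gamma\le1.005^2\sigma^2$. Integrating out the $\varepsilon_i'$ turns the first term into
\[
 \tfrac12E[\ind_B(\Gamma+\sigma^2)]\ge\gamma_n\sigma^2-\tfrac14\sqrt{\Var\Gamma}\ge\gamma_n\sigma^2-0.252\,\sigma.
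\]
Thus $\gamma_n\sigma\le2.83+0.613+0.252<3.7$, and $\gamma_n<3.7/(0.098\sqrt n)<38/\sqrt n$.\qed

%___________
\medskip
\noindent{\bf Proof of Theorem~\ref{t_five}}\nopagebreak

We begin with two remarks valid for any $n$. Condition on the ordered errors $y_1<\cdots<y_n$ and put $b_i=y_{i+1}-y_i$. The $n!$ arrangements $\varepsilon_i=y_{\omega(i)}$, written as words $\omega(1)\cdots\omega(n)$, are equally likely. Call an arrangement \emph{extreme} if $T\le c_N$, and let $\mathcal N(\varepsilon)$ be the number of extreme arrangements. Changing the signs of all errors turns $T$ into $M-T$, so
\begin{equation}\label{count}
 1-\gamma_n=\frac{E\mathcal N(\varepsilon)+E\mathcal N(-\varepsilon)}{n!}.
\end{equation}
Next, suppose that $d$ of the slopes $X_e$ are negative; $d$ is the number of inversions of $\omega$. Let $\nu$ count the pairs consisting of a negative slope and a positive slope of larger modulus. Then
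\begin{equation}\label{Tformula}
 T=\tfrac12d(d+1)+d(N-d)-\nu.
\end{equation}

For $n=5$ we have $c_{10}=8$ \citep[Table~A.4]{hollander1999}. The increasing arrangement is extreme. Let $\tau_i$ arise from it by exchanging the entries in positions $i$ and $i+1$. By (\ref{Tformula}), $\tau_i$ is extreme if and only if $\nu\ge2$.

{\it Part a):} Put $\rho_i=b_i/(x_{i+1}-x_i)$; these four numbers are almost surely distinct. The only negative slope of $\tau_i$ is $-\rho_i$. For $k\ne i$, its slope between positions $k$ and $k+1$ is at least $\rho_k$. So the two $\tau_i$ with the smallest $\rho_i$ are extreme, and $\mathcal N\ge3$.

Choose three points $a_0<a_1<a_2$ in the support of $F$. With positive probability, three errors lie in a small neighborhood of $a_0$, one in a small neighborhood of $a_1$ and one in a small neighborhood of $a_2$. Consider the six arrangements ending in $45$. If the neighborhoods are small enough for the given design, all their negative slopes are among the three of smallest modulus, so $T\le6$. Hence $\mathcal N\ge6$ with positive probability, and (\ref{count}) gives $1-\gamma_5>6/120$.

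{\it Part b):} Now the negative slope of $\tau_i$ is $-b_i$. For $i=2,3$, the slopes $b_{i-1}+b_i$ and $b_i+b_{i+1}$ also occur, so $\tau_2$ and $\tau_3$ are extreme. The slopes of $\tau_1$ include $b_1+b_2$, $(b_1+b_2+b_3)/2$ and $b_4$. So $\tau_1$ is extreme unless $b_1>\max(b_2+b_3,b_4)$. Likewise, $\tau_4$ is extreme unless $b_4>\max(b_2+b_3,b_1)$. These two exceptions exclude each other. Thus $\mathcal N\ge4$ and $1-\gamma_5\ge8/120$.

{\it Part c):} Uniform spacings are proportional to iid exponential variables. So each of the two exceptions has probability
\[
 \int_0^\infty e^{-s}(1-e^{-s})(1-e^{-s}-se^{-s})\,ds=\frac7{36}.
\]
Hence $E\mathcal N\ge5-7/18=83/18$, and $1-\gamma_5\ge83/1080$.\qed

%___________
\medskip
\noindent{\bf Proof of Theorem~\ref{t_six}}\nopagebreak

Here $c_{15}=25$ \citep[Table~A.4]{hollander1999}. By (\ref{Tformula}), the six arrangements with $d\le1$ are extreme, and one with $d=2$ is extreme if and only if $\nu\ge4$.

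There are $14$ arrangements with $d=2$. They are the eight in the table below and the six mirror images in parentheses. The mirror image of $\omega$ is $i\mapsto7-\omega(7-i)$, and its slopes are obtained by replacing each $b_i$ with $b_{6-i}$. We abbreviate $b_{i:j}=b_i+\cdots+b_j$.

\begin{center}
\begin{tabular}{l|l|l|l}
Arrangement & Negative slopes & Some positive slopes & Further slopes\\
\hline
134256 (125346) & $-b_2/2,\ -b_{2:3}$ & $b_{2:4},\ b_{1:2},\ b_{1:3}/2$ & \\
124536 (142356) & $-b_3/2,\ -b_{3:4}$ & $b_{3:5},\ b_{2:3},\ b_{2:4}/2$ & \\
213546 (132465) & $-b_1,\ -b_4$ & $b_{1:2},\ b_{3:4},\ b_{4:5}$ & \\
132546 & $-b_2,\ -b_4$ & $b_{2:4},\ b_{1:2},\ b_{4:5}$ & \\
\hline
231456 (123645) & $-b_1/2,\ -b_{1:2}$ & $b_{1:3},\ b_{1:4}/2$ & $b_2,\ b_4,\ b_5$\\
123564 (312456) & $-b_4/2,\ -b_{4:5}$ & $b_{3:4},\ b_{3:5}/2,\ b_{2:4}/2$ & $b_1,\ b_2,\ b_5$\\
\hline
214356 (124365) & $-b_1,\ -b_3$ & $b_{1:3},\ b_{3:4}$ & $b_5$\\
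213465 & $-b_1,\ -b_5$ & $b_{1:2},\ b_{4:5}$ & $b_3$
\end{tabular}
\end{center}

A positive slope that exceeds the larger of the two negative moduli contributes $2$ to $\nu$. With this in mind, the third column alone gives $\nu\ge4$ in the first group and $\nu\ge3$ in the other two. So the seven arrangements of the first group are extreme. Any other arrangement in the table is extreme unless all slopes in its last column are smaller than both negative moduli.

For the four arrangements of the second group, this exception forces $b_1$, $b_5$, $b_4$ or $b_2$, respectively, to be the largest of these four numbers. For the three arrangements of the third group, it forces $b_5$, $b_1$ or $b_3$, respectively, to be the smallest of these three. So in each of the two groups at most one arrangement fails to be extreme, and $\mathcal N\ge6+7+3+2=18$.

Finally, argue as in part a) of the previous proof, with four errors near $a_0$. With positive probability, all $24$ arrangements ending in $56$ have their negative slopes among the six of smallest modulus, so that $T\le21$. Hence $E\mathcal N>18$, and (\ref{count}) gives $1-\gamma_6>36/720$.\qed

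%___________________
\begin{thebibliography}{13}

\bibitem[{Bickel et~al(1986)}]{bickel1986}
Bickel PJ, G\"otze F, van Zwet WR (1986) The Edgeworth expansion for $U$-statistics of degree two. Annals of Statistics 14:1463--1484

\bibitem[{Callaert et~al(1980)}]{callaert1980}
Callaert H, Janssen P, Veraverbeke N (1980) An Edgeworth expansion for $U$-statistics. Annals of Statistics 8:299--312

\bibitem[{Chen and Shao(2007)}]{chen2007}
Chen LHY, Shao QM (2007) Normal approximation for nonlinear statistics using a concentration inequality approach. Bernoulli 13:581--599

\bibitem[{Hoeffding(1948)}]{hoeffding1948}
Hoeffding W (1948) A class of statistics with asymptotically normal distribution. Annals of Mathematical Statistics 19:293--325

\bibitem[{Hollander and Wolfe(1999)}]{hollander1999}
Hollander M, Wolfe DA (1999) Nonparametric Statistical Methods, 2nd edn. Wiley, New York

\bibitem[{Komsta(2013)}]{mblm}
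Komsta L (2013) mblm: Median-Based Linear Models. R package version 0.12

\bibitem[{Sarathy and Vadhan(2022)}]{sarathy2022}
Sarathy J, Vadhan S (2022) Analyzing the differentially private Theil--Sen estimator for simple linear regression. arXiv:2207.13289

\bibitem[{Schein(2026)}]{schein2026}
Schein H (2026) Microscopic probabilities for $U$-statistics and almost-balanced permutations. arXiv:2611.25820

\bibitem[{Sen(1968)}]{sen1968}
Sen PK (1968) Estimates of the regression coefficient based on Kendall's tau. Journal of the American Statistical Association 63:1379--1389

\bibitem[{Shevtsova(2010)}]{shevtsova2010}
Shevtsova IG (2010) An improvement of convergence rate estimates in the Lyapunov theorem. Doklady Mathematics 82:862--864

\bibitem[{Theil(1950)}]{theil1950}
Theil H (1950) A rank-invariant method of linear and polynomial regression analysis, I. Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen 53:386--392

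\bibitem[{T\'oth and Somor\v{c}\'ik(2015)}]{toth2015}
T\'oth R, Somor\v{c}\'ik J (2015) On a non-parametric confidence interval for the regression slope. arXiv:1502.06412

\bibitem[{Vaaler(1985)}]{vaaler1985}
Vaaler JD (1985) Some extremal functions in Fourier analysis. Bulletin of the American Mathematical Society 12:183--216

\end{thebibliography}

\end{document}
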